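# Learning to Acquire Resources in Competition at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study agents who repeatedly compete for a divisible resource whose price responds to their trades, in the Bayesian model of Hossain et al. (2026). Agents have private types and no prior. They observe prices and market impact estimates with error $\Delta$. For continuous types, the known last-iterate guarantee after $R$ rounds is an equilibrium gap of order $1/\log R+\Delta\log^2R$. We determine the minimax gap up to constant factors, jointly in $R$ and $\Delta$, for every type dimension $m$. With exact estimates it is $R^{-2/3}$ for $m=1$, $\sqrt{\log R/R}$ for $m=2$, and $R^{-1/m}$ for $m\ge3$. Estimation error adds
$$\min\Big\{\Delta,\ \Delta^{\frac m{m+2}}R^{-\frac1{m+2}},\ \Delta^{\frac{m+2}{m+3}}R^{-\frac1{m+3}}\Big\},$$
which vanishes for every fixed $\Delta$. The equilibrium can therefore be learned with no impact estimates at all. We also settle the case of finitely many types, and give a no-regret algorithm that is within one logarithm of the optimal gap when estimates are exact.

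## 1 Introduction

Suppose that several firms buy compute on a spot market every day. Each has its own deadlines and forecasts, and every purchase raises the price that the others pay. No firm knows the distribution of its rivals' needs, and each has only a rough estimate of its own effect on the price. How many days do the firms need to reach an equilibrium, and how much do their estimation errors matter?

Hossain et al. (2026) introduced a Bayesian game for this problem and showed that it has a unique Bayesian Nash equilibrium (BNE). Their main learning result (their Theorem 4) concerns $L$-Lipschitz strategies on an $m$-dimensional type space. It bounds the expected equilibrium gap of the last iterate by
$$O\Big(\frac L{\log R}+\frac{\log^{(m+3)/2}R}{\sqrt R}+\Delta\log^2R\Big).$$
To our knowledge, this is the best guarantee available for the model. It leaves three issues open: (1) convergence is logarithmic, and optimizing the mesh in their bound gives only $\tilde O(R^{-1/(m+2)})$; (2) a persistent estimation error makes the bound grow with $R$; and (3) there is no lower bound to say whether either loss is necessary.

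This work resolves all three. We keep the generality of the original game, including correlated types, convex constraints, arbitrary regular strategy spaces and concave values.

**Table 1:** Expected equilibrium gap after $R$ rounds. The last two rows are tight up to constants. The function $\chi$, defined in (3), is at most $\Delta$ and tends to zero.

| | $k$ types | $m=1$ | $m=2$ | $m\ge3$ | Added by estimation error |
|---|---|---|---|---|---|
| Hossain et al. (2026) | $\tilde O(\sqrt{k/R})$ | $1/\log R$ | $1/\log R$ | $1/\log R$ | $\Delta\log^2R$ |
| Same, mesh optimized | $\tilde O(\sqrt{k/R})$ | $\tilde O(R^{-1/3})$ | $\tilde O(R^{-1/4})$ | $\tilde O(R^{-1/(m+2)})$ | $\Delta\log^2R$ |
| **This work** | $k/R$ | $R^{-2/3}$ | $\sqrt{\log R/R}$ | $R^{-1/m}$ | $\chi(R)$ |
| **This work, no estimates** | $\sqrt{k/R}$ | $R^{-1/3}$ | $R^{-1/4}$ | $R^{-1/(m+2)}$ | none |

### 1.1 Our Contribution

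- Section 3 gives an uncoupled algorithm that attains the rates in Table 1 without knowing the horizon (Theorem 1). It corrects inaccurate estimates with randomized feasible trades, which we call *probes*. If probes are gradually made rare, actual play converges with no estimates (Corollary 1).
- Section 3 also gives a no-regret algorithm that never probes and does not know $\Delta$. With exact estimates, its last iterate is within a factor $\log R$ of optimal (Theorem 2).
- Section 4 proves a lower bound that matches Theorem 1 in both $R$ and $\Delta$, including the factor $\sqrt{\log R}$ in dimension two (Theorem 3).

### 1.2 Additional Related Work

The analysis of Hossain et al. builds on Jordan et al. (2024), who obtain squared distance $\tilde O(1/R)$ to equilibrium in finite-dimensional strongly monotone games with unbiased gradients. Under binding constraints or nonsmooth values, such a distance bound by itself gives only a gap of $\tilde O(R^{-1/2})$. Cai et al. (2025) turn average-iterate guarantees into last-iterate guarantees in games with linear utilities. We also play running averages, an idea developed for optimization by Nesterov and Shikhman (2015) and Cutkosky (2019). We place them inside the proximal point method (Rockafellar, 1976).

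Our exponents for $\Delta=0$ are familiar from single-agent nonparametric learning (Rakhlin and Sridharan, 2014; Gaillard and Gerchinovitz, 2015; Cesa-Bianchi et al., 2017). Here they are attained for the equilibrium gap of interacting agents, by strategies in the prescribed spaces. Our features follow the Fourier smoothing argument of Bobkov and Ledoux (2021), and are related to the Sobolev kernels of Zadorozhnyi et al. (2021). Theorem 2 adapts the online Newton step (Hazan et al., 2007) and the last-iterate argument of Shamir and Zhang (2013).

Our probes use the barycentric spanners of Awerbuch and Kleinberg (2008). The exponent $1/(m+2)$ also occurs in contextual convex bandits (Akhavan et al., 2024), and zeroth-order correction of partial gradient information is studied by Chayti et al. (2026). We know of no earlier result giving the joint rate in $R$ and $\Delta$.

## 2 Model

**Preliminaries.** We recall the model of Hossain et al. There are $n$ agents and $T$ trading periods. An instance $(\theta_1,\dots,\theta_n,f_1,\dots,f_n,p_0,\alpha,\beta,\mathbf s)$ is drawn from an unknown distribution $P$. Agent $i$ sees its type $\theta_i\in\Theta_i$ and chooses a trajectory $h_i$ in a compact convex set $G_i(\theta_i)\subset\mathbb R^T$. The price vector and the agent's cost are
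$$p=p_0\mathbf 1+A\Big(\sum_jh_j+\mathbf s\Big),\qquad \mathrm{cost}_i=\langle p,h_i\rangle-f_i(h_i).$$
Here $\mathbf s$ is exogenous demand. The matrix $A$ is lower triangular, with $\alpha+\beta$ on the diagonal and $\alpha$ below it. We write $|\cdot|$ for the Euclidean norm.

**Assumption 1 (Bounds).** Almost surely, $\alpha,\beta\in[0,\bar a]$, $\alpha+\beta\ge2\mu>0$ and $|p_0|,|\mathbf s|\le U$. On $G_i(\theta_i)$, the value $f_i$ is concave, $U$-Lipschitz and bounded by $U$.

The original analysis uses the same kinds of bounds. Since $v^\top Av=(\frac\alpha2+\beta)|v|^2+\frac\alpha2(\mathbf 1^\top v)^2$, they give
$$v^\top Av\ge\mu|v|^2,\qquad\|A\|_{\rm op}\le(T+1)\bar a.\tag{1}$$

**Types and Strategy Spaces.** Agent $i$ has a nonempty convex space $\mathcal H_i$ of strategies $h$, each satisfying $h(\theta)\in G_i(\theta)$ and $|h(\theta)|\le B$. We treat two cases together.

- *Finite types.* Each $\Theta_i$ has at most $k$ elements. We set $m=0$ and $L=1$.
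- *Continuous types.* Each $\Theta_i$ is a compact subset of $[0,1]^m$, and strategies are $L$-Lipschitz for the $\ell_\infty$ norms, with $L\ge1$. We set $k=1$.

We take $\mathcal H_i$ to be closed under uniform limits, and hence compact. For the $L_2$-closed spaces of Hossain et al., this closure adds no new element of $L_2$. Let $\mathcal H=\prod_i\mathcal H_i$. For strategies and profiles, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(P)$, so that $\|h\|^2=\sum_i\mathbb E|h_i(\theta_i)|^2$.

**Definition 1 (Equilibrium Gap).** Let $\ell_i(h)$ be the expected cost of agent $i$ under the profile $h$. Then
$$\mathrm{Gap}(h)=\max_i\sup_{g\in\mathcal H_i}\big[\ell_i(h)-\ell_i(g,h_{-i})\big].$$
A profile is an $\epsilon$-BNE when its gap is at most $\epsilon$. We denote the BNE by $h^*$.

**Assumption 2 (Feedback).** Each round uses a fresh instance, independent of the past. After trading, an agent observes $p$, a supergradient $\nabla f_i$ of norm at most $U$ at its own trajectory, and estimates $\hat\alpha,\hat\beta\in[0,\bar a]$ with
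$$\mathbb E\big[|\hat\alpha-\alpha|+|\hat\beta-\beta|\big]\le\Delta.$$

This is the feedback used by the algorithm of Hossain et al., with $\Delta=\Delta_\alpha+\Delta_\beta$. The errors may depend on the instance and on the history.

**Rates and Constants.** For $x\ge1$, let
$$\rho(x)=\begin{cases}k/x&m=0,\\x^{-2/3}&m=1,\\\sqrt{(1+\log x)/x}&m=2,\\x^{-1/m}&m\ge3.\end{cases}\tag{2}$$
For $x\ge0$, with the convention $1/0=\infty$, let
$$\delta(x)=\min\Big\{1,\Big(\frac k{x\Delta^2}\Big)^{\frac1{m+2}},\Big(\frac k{x\Delta}\Big)^{\frac1{m+3}}\Big\},\qquad\chi(x)=\Delta\,\delta(x).\tag{3}$$
The symbol $C$ may change from line to line. For fixed $m$, it is bounded by a polynomial in $n,T,B,U,\bar a,1/\mu$, and it depends on nothing else. All ties are broken measurably.

## 3 Learning to Play at the Optimal Rate

We describe three ingredients and then the algorithm. We take the view of one agent and mostly drop its index.

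**Estimated Gradient.** The cost subgradient at the executed trajectory $v$, and its estimate, are
$$\nabla=p+A^\top v-\nabla f(v),\qquad\tilde\nabla=p+\hat A^\top v-\nabla f(v),$$
where $\hat A$ is built from $\hat\alpha,\hat\beta$. Other agents enter only through the observed price. Both vectors have norm at most $C$, and $\mathbb E|\nabla-\tilde\nabla|\le TB\Delta$.

**Smoothed Features.** Discretization learns each bin of types separately. We instead use features that share information across scales. Fix an integer $N\ge1$ and set $\lambda=N\rho(N)/L$. For finite types, let $\phi(\theta)=\sqrt k\,\mathbf e_\theta$, where $\mathbf e_\theta$ is a standard basis vector. For continuous types, let
$$\phi_j(\theta)=\frac{\cos(\pi j\cdot\theta)}{\sqrt{1+|j|^2}},\qquad j\in\mathbb Z^m,\quad\|j\|_\infty\le\lceil1/\rho(N)\rceil.$$
A matrix $W$ *represents* a function $g:\Theta_i\to\mathbb R^T$ if, for every $\theta$,
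$$\|W\|_F\le C_0L,\qquad|W\phi(\theta)|\le C_0,\qquad|W\phi(\theta)-g(\theta)|\le C_0L\rho(N).\tag{4}$$
Lemma 1 supplies a constant $C_0$ for which every $g\in\mathcal H_i-\mathcal H_i$ has a representation. Given an *anchor* $z\in\mathcal H_i$, we optimize over the compact convex set
$$\mathcal W=\{(w,W):w\in\mathcal H_i,\ W\text{ represents }w-z\}.$$

**Probing.** Probes correct the gradient at a coarse scale $\delta<1$. Partition $\Theta_i$ into at most $K=k\lceil1/\delta\rceil^m$ cells of $\ell_\infty$-diameter at most $\delta$, using singletons for finite types. Write $Q(\theta)$ for the cell of $\theta$. The algorithm will choose a point $\theta_Q$ in each cell $Q$.

Let $D_Q$ maximize the absolute determinant among $T\times T$ matrices with columns in
$$\{g(\theta_Q):g\in\mathcal H_i-\mathcal H_i\}\cup\{\delta\mathbf e_1,\dots,\delta\mathbf e_T\}.$$
If column $j$ lies in the first set, write it as $g^+_{Q,j}(\theta_Q)-g^-_{Q,j}(\theta_Q)$ with $g^\pm_{Q,j}\in\mathcal H_i$. Otherwise set $g^\pm_{Q,j}=z$. For $\theta\in Q$, let $D(\theta)$ have columns $g^+_{Q,j}(\theta)-g^-_{Q,j}(\theta)$. Define the coordinates
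$$y_Q(g)=D_Q^{-1}g(\theta_Q).$$
To *probe*, the agent privately draws $j\in[T]$ and $\sigma\in\{\pm1\}$ uniformly and executes $g^\sigma_{Q(\theta),j}(\theta)$. This trade is always feasible.

A *probing schedule* is a nonincreasing function $\gamma:[1,\infty)\to[0,1]$ such that $x\gamma(x)$ is nondecreasing.

**Main Algorithm and Learning Result.** Set
$$\Gamma=(n+1)(T+1)\bar a,\qquad c=8\Gamma,\qquad\kappa=\mu/c,\qquad J=\lceil72/\kappa^2\rceil.$$

---

**Algorithm 1: Anchored Averaging with Probes**

Start with any $z\in\mathcal H_i$. In epoch $q=0,1,\dots$, set $N=\lceil(1+\kappa/4)^q\rceil$, $\gamma=\gamma(N)$ and $\delta=\delta(\gamma N)$. The epoch has $JN$ *steps* of two rounds each. Let $\theta_t,\theta_t'$ be the agent's types in step $t$, and let $\phi_t=\phi(\theta_t)$.

1. **Warm-up.** For $t\le N$, set $w_t=h_t=z$ and play $z$ in both rounds. Let $N_Q$ count the types $\theta_1,\dots,\theta_N$ that fall in $Q$. Let $\theta_Q$ be the first of them, or a fixed point of $Q$ if there is none. Define
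$$\nu_Q=\frac{N\Delta\delta}K+\frac{c\delta^2N_Q}{2T^2},$$
$$\Omega(w,W)=\frac c2\Big(\lambda\|W\|_F^2+\sum_{t\le N}|W\phi_t|^2\Big)+\sum_Q\nu_Q|y_Q(w-z)|^2.$$

2. **Learning.** For $t=N+1,\dots,JN$:
   - Let $(w_t,W_t)$ minimize $\Omega+\sum_{N<s<t}\Lambda_s$ over $\mathcal W$. Set $h_t=\frac1t\sum_{s\le t}w_s$.
   - In the first round, play $h_t$. Compute $\tilde\nabla_t$ and $\hat\zeta_t=D(\theta_t)^\top\hat A_t^\top h_t(\theta_t)$.
   - In the second round, probe with probability $\gamma$, observe the price $p_t'$, and set $\zeta_t=\frac{2T\sigma}\gamma\langle h_t(\theta_t'),p_t'\rangle\mathbf e_j$. Otherwise play $h_t$ and set $\zeta_t=0$.
   - Define
$$\Lambda_t(w,W)=\langle\tilde\nabla_t,W\phi_t\rangle+\frac c2|W\phi_t|^2+\langle\zeta_t,y_{Q(\theta_t')}(w-z)\rangle-\langle\hat\zeta_t,y_{Q(\theta_t)}(w-z)\rangle.$$

3. **New anchor.** Set $z\leftarrow h_{JN}$.

If $\delta=1$, never probe, and omit all terms involving cells.

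---

Let $h^r\in\mathcal H$ be the profile of the strategies $h_t$ held in round $r$. It is the profile played unless some agent probes.

**Theorem 1.** *Suppose that every agent runs Algorithm 1 with probing schedule $\gamma$. Then for every $r\ge1$,*
$$\mathbb E\big[\mathrm{Gap}(h^r)+\|h^r-h^*\|^2\big]\le CL\big(\rho(r)+\chi(r\gamma(r))\big).$$
*In particular:*

1. *If $\gamma\equiv1$ and agents do not probe in the final round $R$, the last profile played has expected gap at most $CL(\rho(R)+\chi(R))$.*
2. *If $\gamma\equiv0$, agents need not know $\Delta$, and the profile played in every round $r$ has expected gap at most $CL(\rho(r)+\Delta)$.*

We sketch the proof here and give it in full in Appendix A. Each epoch approximates a proximal step of the game. Hardy's inequality controls the interaction between the agents' running averages, so their regret bounds yield a contraction toward $h^*$.

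The last two terms of $\Lambda_t$ cancel the gradient bias except for a part that depends on how strategies vary within a cell. This leaves an error of order $\Delta\delta$. The noise of the probes costs $\min\{\sqrt{K/(\gamma N)},\,K/(\gamma N\delta^2)\}$, where the second expression uses strong convexity. The scale in (3) balances the two costs.

**Learning without Estimates.** Agents with no estimates can use $\hat\alpha=\hat\beta=0$ and $\Delta=2\bar a$.

**Corollary 1.** *Suppose that agents observe only their types, the prices and supergradients of their own values. For $R\ge k$, Algorithm 1 attains last-iterate expected gap $CL(k/R)^{1/(m+2)}$. With $\gamma(x)=\min\{1,(k/x)^{1/(m+3)}\}$, the profile played in every round $r\ge k$, probes included, has expected gap at most $CL(k/r)^{1/(m+3)}$.*

**A No-Regret Alternative.** Hossain et al. also ask that an agent be protected when its opponents do not follow the algorithm. For continuous types, the same features give such a guarantee. Write $\|W\|_S^2=\operatorname{tr}(WSW^\top)$.

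---

**Algorithm 2: Newton Steps on Smoothed Features**

Build $\phi,\lambda,\mathcal W$ with $N=R$ and any $z\in\mathcal H_i$. Start at $(w_1,W_1)=(z,0)$. In round $r$, play $w_r$, set $S_r=\lambda I+\sum_{s\le r}\phi_s\phi_s^\top$, and choose
$$(w_{r+1},W_{r+1})\in\operatorname*{arg\,min}_{(w,W)\in\mathcal W}\ \langle\tilde\nabla_r,W\phi_r\rangle+\frac\mu2\|W-W_r\|_{S_r}^2.$$

---

**Theorem 2.** *Let $m\ge1$, $R\ge4$ and $\epsilon=L\rho(R)+\Delta$. Against arbitrary opposing trajectories of norm at most $B$, Algorithm 2 has expected regret at most $CR\epsilon$ relative to the best strategy in $\mathcal H_i$ in hindsight. If every agent runs it, then $\mathbb E\,\mathrm{Gap}(w_R)\le C\epsilon\log R$.*

## 4 Limits of Learning

We now allow any algorithm. It may know $R$ and $\Delta$, make arbitrary feasible trades for $R$ rounds, and then output a profile $\hat h\in\mathcal H$.

**Theorem 3.** *There is an absolute constant $c_*>0$ with the following property. Fix $n,T\ge1$, and either $m\ge1$, or $m=0$ and $k\ge2$. For every $R\ge k$, every $\Delta\in[0,1]$ and every algorithm, there is a game with feedback as in Section 2, with $B=2$, $U=3$, $L=\bar a=1$ and $\mu=1/4$, such that*
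$$\mathbb E\,\mathrm{Gap}(\hat h)\ge c_*\big(\rho(R)+\chi(R)\big).$$
*For algorithms that receive no estimates, the lower bound is $c_*(k/R)^{1/(m+2)}$.*

The proof, in Appendix B, hides a sign at each of many types. For the term $\rho$, the sign shifts exogenous demand. For the term $\chi$, it shifts $\alpha$, and exogenous demand is arranged so that prices reveal the sign only through small changes in the agent's own trade. The factor $\sqrt{\log R}$ for $m=2$ comes from optimal matching. It is the only part of the proof that uses $\hat h\in\mathcal H$ rather than feasibility alone.

## 5 Discussion

Theorems 1 and 3 show that the minimax last-iterate gap is $\Theta(\rho(R)+\chi(R))$. The upper bounds use the form of $A$ only through (1) and the bounds on the estimates. They therefore extend to linear transient impact satisfying the same bounds. Several limitations remain.

- The optimal dependence on $\Delta$ is attained with probes in up to half of the rounds. Corollary 1 controls play in every round at a slower rate, which we do not claim is optimal.
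- Algorithm 1 uses a common round counter and common bounds $\mu,\bar a$, and its probes use a bound on $\Delta$. We do not show that it is no-regret. Algorithm 2 also uses $\mu$, which the algorithm of Hossain et al. does not need. For a known horizon, one can replace $\bar a$ and $1/\mu$ by any $\omega(R)\to\infty$, at the cost of a factor $\mathrm{poly}(\omega(R))$ for large $R$.
- Each update is a convex program over $\mathcal W$, whose difficulty depends on how $\mathcal H_i$ is described. We have not optimized the dependence on $n$, $T$ or $L$.
- The hard instances have feasible sets that narrow as $R$ grows. A fixed game may be easier to learn.

## Broader Impact Statement

This is a theoretical study of a stylized market. Exploratory trades have real costs and may be restricted in practice, and our results do not assess their effects outside the model.

## References

- M. Ajtai, J. Komlós and G. Tusnády. On optimal matchings. *Combinatorica*, 1984.
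- A. Akhavan, K. Lounici, M. Pontil and A. B. Tsybakov. A conversion theorem and minimax optimality for continuum contextual bandits. arXiv:2406.05714, 2024.
- B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.
- S. Bobkov and M. Ledoux. A simple Fourier analytic proof of the AKT optimal matching theorem. *Ann. Appl. Probab.*, 2021.
- Y. Cai, H. Luo, C.-Y. Wei and W. Zheng. From average-iterate to last-iterate convergence in games: A reduction and its applications. arXiv:2506.03464, 2025.
- N. Cesa-Bianchi, P. Gaillard, C. Gentile and S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. *COLT*, 2017.
- E. M. Chayti, A. Mirrokni and M. Jaggi. Partially informed stochastic optimization via zeroth-order residual tracking. arXiv:2610.13871, 2026.
- A. Cutkosky. Anytime online-to-batch, optimism and acceleration. *ICML*, 2019.
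- R. DeVore and G. Lorentz. *Constructive Approximation*. Springer, 1993.
- P. Gaillard and S. Gerchinovitz. A chaining algorithm for online nonparametric regression. *COLT*, 2015.
- R. Glowinski. *Numerical Methods for Nonlinear Variational Problems*. Springer, 1984.
- E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.
- S. Hossain, M. Shi, A. Bennett, N. A. Chriss, M. Kearns, A. Schneider and Y. Nevmyvaka. Learning to strategically acquire resources in competition. arXiv:2606.06882, 2026.
- M. I. Jordan, T. Lin and Z. Zhou. Adaptive, doubly optimal no-regret learning in strongly monotone and exp-concave games with gradient feedback. arXiv:2310.14085, 2024.
- Yu. Nesterov and V. Shikhman. Quasi-monotone subgradient methods for nonsmooth convex minimization. *JOTA*, 2015.
- A. Rakhlin and K. Sridharan. Online nonparametric regression. *COLT*, 2014.
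- R. T. Rockafellar. Monotone operators and the proximal point algorithm. *SIAM J. Control Optim.*, 1976.
- O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. *ICML*, 2013.
- O. Zadorozhnyi, P. Gaillard, S. Gerchinovitz and A. Rudi. Online nonparametric regression with Sobolev kernels. arXiv preprint, 2021.

## A Proofs and Details for Section 3

### A.1 Features and Probes

**Lemma 1.** *For some $C_0=O(\sqrt T(B+m+1))$, every $g\in\mathcal H_i-\mathcal H_i$ has a representation (4). If $m\ge2$, then $|\phi(\theta)|^2\le CN\rho(N)^2$. For i.i.d. types and $S_t=\lambda I+\sum_{s\le t}\phi_s\phi_s^\top$,*
$$\mathbb E\,\phi_t^\top S_t^{-1}\phi_t\le CL\rho(N)\max\{1,\sqrt{N/t}\},\tag{5}$$
*provided that $m\ge1$ or $t\ge N$.*

*Proof.* For $m=0$, take the columns of $W$ to be $g(\theta)/\sqrt k$.

For $m\ge1$, treat each coordinate of $g$ separately. Extend it to a $2L$-Lipschitz function on $[0,1]^m$ and clip it to $[-2B,2B]$. Then extend it to be even and $2$-periodic in each variable. Its Fourier coefficients $\hat g_j$ are real, and Parseval's identity for the function and its gradient gives
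$$\sum_j(1+|j|^2)\hat g_j^2\le4B^2+4L^2.$$

Let $M=\lceil1/\rho(N)\rceil$. The Jackson kernel is an even trigonometric polynomial of degree at most $M$ that is a probability density on $[-1,1]$ with first absolute moment $O(1/M)$ (DeVore and Lorentz, 1993, Chapter 7). Convolve with it in each variable. This preserves the bound $2B$, does not increase any $|\hat g_j|$, and changes the function by $O(mL/M)$ uniformly. The result is a linear combination of the $\phi_j$, with squared coefficient norm at most $4B^2+4L^2$. This proves (4).

Let $a_j=\sup_\theta\phi_j(\theta)^2$. Exchangeability and the inequality $(S_t^{-1})_{jj}\ge1/(S_t)_{jj}$ give
$$\mathbb E\,\phi_t^\top S_t^{-1}\phi_t=\frac1t\mathbb E\operatorname{tr}(I-\lambda S_t^{-1})\le\frac1t\sum_j\min\{1,ta_j/\lambda\}.$$
We bound the right side in each case.

- If $m=0$, it is at most $k/t$.
- If $m=1$, use $\sum_{j\in\mathbb Z}\min\{1,v/(1+j^2)\}\le5\sqrt v$. The bound is $5/\sqrt{t\lambda}=5\sqrt L\,\rho(N)\sqrt{N/t}$.
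- If $m\ge2$, then $\sum_ja_j$ is at most $C(1+\log M)$ for $m=2$ and $CM^{m-2}$ for $m\ge3$. In both cases $\sum_ja_j\le CN\rho(N)^2$. The bound is $\sum_ja_j/\lambda\le CL\rho(N)$. ∎

**Lemma 2.** *For $g\in\mathcal H_i-\mathcal H_i$ and $\theta\in Q$,*
$$\|y_Q(g)\|_\infty\le1,\qquad|y_Q(g)|\le\frac T\delta|g(\theta_Q)|,\qquad|D(\theta)y_Q(g)-g(\theta)|\le4T^{3/2}L\delta.\tag{6}$$
*Condition on the past and on the second instance of step $t$, whose impact matrix is $A_t'$. Then $\zeta_t$ has mean $D(\theta_t')^\top A_t'^\top h_t(\theta_t')$ and second moment at most $C/\gamma$.*

*Proof.* By maximality of the determinant and Cramer's rule, $D_Q^{-1}$ maps every candidate column into $[-1,1]^T$. This is the first bound. Applied to the vectors $\delta\mathbf e_l$, it shows that the entries of $D_Q^{-1}$ are at most $1/\delta$ in absolute value. This gives the second bound.

Each column of $D(\theta)-D_Q$ has norm at most $2\sqrt TL\delta$, and so does $g(\theta)-g(\theta_Q)$. Since $D_Qy_Q(g)=g(\theta_Q)$, the third bound follows.

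Under the probe $(j,\sigma)$, the price is $\bar p+A_t'g^\sigma_{Q,j}(\theta_t')$, where $Q=Q(\theta'_t)$ and $\bar p$ does not depend on the agent's current coins. Each pair $(j,\sigma)$ has probability $\gamma/(2T)$. Summing over $\sigma$ cancels $\bar p$ and gives the stated mean. Finally, $|\zeta_t|\le C/\gamma$, and $\zeta_t\ne0$ with probability at most $\gamma$. ∎

### A.2 Regret Within an Epoch

Let $\varepsilon(x)=\rho(x)+\chi(x\gamma(x))$. Within an epoch, $\varepsilon(N)=\rho(N)+\Delta\delta$.

**Lemma 3.** *Fix an agent and an epoch. Let $u\in\mathcal H_i$ be determined before the epoch. For $N\le\tau\le JN$, define*
$$\mathrm{Reg}_\tau=\sum_{t=N+1}^\tau\Big[\langle\nabla_t,(w_t-u)(\theta_t)\rangle+\frac c2\|w_t-z\|^2-\frac c2\|u-z\|^2\Big].$$
*Then $\mathbb E\,\mathrm{Reg}_\tau\le cN\,\mathbb E\|u-z\|^2+CLN\varepsilon(N)$.*

*Proof.* Before the epoch, fix $W^u$ representing $u-z$. Write $v_t=(w_t,W_t)$, $v^u=(u,W^u)$ and $\rho=\rho(N)$. Suppose first that $\delta<1$, so that $\gamma,\Delta>0$.

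*Step 1: comparison with the losses $\Lambda_t$.* By (4), replacing $W\phi_t$ by $(w-z)(\theta_t)$ in $\Lambda_t$ changes it by at most $CL\rho$.

Given the history before step $t$, the strategies $h_t,w_t,u,z$ are fixed and both instances of the step have law $P$. By Lemma 2, the two cell terms therefore contribute
$$\mathbb E\big\langle\nabla_t-\tilde\nabla_t,\ D(\theta_t)y_{Q(\theta_t)}(w_t-u)\big\rangle$$
to $\mathbb E[\Lambda_t(v_t)-\Lambda_t(v^u)]$. By (6), this differs from $\mathbb E\langle\nabla_t-\tilde\nabla_t,(w_t-u)(\theta_t)\rangle$ by at most $CL\Delta\delta$. As $J\le C$,
$$\mathbb E\,\mathrm{Reg}_\tau\le\mathbb E\sum_{t=N+1}^\tau[\Lambda_t(v_t)-\Lambda_t(v^u)]+CLN\varepsilon(N).\tag{7}$$

*Step 2: the regularized leader.* Let $F_t=\Omega+\sum_{N<s\le t}\Lambda_s$. Since $v_t$ minimizes $F_{t-1}$ and $\Omega\ge0$, telescoping gives
$$\sum_{t=N+1}^\tau[\Lambda_t(v_t)-\Lambda_t(v^u)]\le\Omega(v^u)+\sum_{t=N+1}^\tau\big[F_t(v_t)-\min_{\mathcal W}F_t\big].\tag{8}$$
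For a feasible increment $(g,Z)$, first-order optimality of $v_t$ shows that $F_t(v_t+(g,Z))-F_t(v_t)$ is at least
$$\langle\tilde\nabla_t+cW_t\phi_t,Z\phi_t\rangle+\frac c2\|Z\|_{S_t}^2+\langle\zeta_t,y_{Q(\theta_t')}(g)\rangle-\langle\hat\zeta_t,y_{Q(\theta_t)}(g)\rangle+\sum_Q\nu_Q|y_Q(g)|^2.$$
Complete the squares, assigning half of the last sum to each cell term. We obtain
$$F_t(v_t)-\min_{\mathcal W}F_t\le C\phi_t^\top S_t^{-1}\phi_t+\frac{|\zeta_t|^2}{2\nu_{Q(\theta_t')}}+\frac{|\hat\zeta_t|^2}{2\nu_{Q(\theta_t)}}.\tag{9}$$

*Step 3: the noise.* By (5), Lemma 2 and $|\hat\zeta_t|\le C$, the mean of (9) is at most
$$CL\rho+\frac C\gamma\,\mathbb E[1/\nu_{Q(\theta)}],$$
where $\theta$ is a fresh type. We claim that the second term is at most $C\Delta\delta$. We have $K\le2^mk\delta^{-m}$, and (3) leaves two cases.

If $\delta^{m+2}=k/(\gamma N\Delta^2)$, then
$$\frac1{\gamma\nu_Q}\le\frac K{\gamma N\Delta\delta}\le2^m\Delta\delta.$$

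If $\delta^{m+3}=k/(\gamma N\Delta)$, then $N\Delta\delta/K\ge2^{-m}/(\gamma\delta^2)\ge2^{-m}\delta^2$. Hence $\nu_Q\ge\delta^2(1+N_Q)/C$. The binomial count $N_Q$ satisfies $P(Q)\,\mathbb E[1/(1+N_Q)]\le1/N$. Summing over cells,
$$\frac1\gamma\mathbb E[1/\nu_{Q(\theta)}]\le\frac{CK}{\gamma N\delta^2}\le C\Delta\delta.$$

*Step 4: the comparator.* By (4), the feature terms of $\Omega(v^u)$ have mean at most $\frac c2N\,\mathbb E\|u-z\|^2+CLN\rho$. By (6), the cell terms are at most
$$TN\Delta\delta+\frac c2\sum_QN_Q|(u-z)(\theta_Q)|^2.$$
Condition on the history before the epoch and on which cell each warm-up type falls in. For a visited cell, $\theta_Q$ then has law $P(\cdot\mid Q)$. The sum $\sum_QN_Q|(u-z)(\theta_Q)|^2$ therefore has mean exactly $N\,\mathbb E\|u-z\|^2$.

Substituting Steps 3 and 4 into (7) and (8) proves the lemma for $\delta<1$. If $\delta=1$, there are no cell terms, and (7) follows directly from $\mathbb E|\nabla_t-\tilde\nabla_t|\le C\Delta$. The remaining steps are unchanged. ∎

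### A.3 A Potential for the Gap

For profiles, with each strategy evaluated at its agent's type, define
$$\psi(h)=\sum_i\mathbb E\big[\langle p_0\mathbf 1+A\mathbf s,h_i\rangle-f_i(h_i)\big],\qquad\mathcal M(h,g)=\sum_i\mathbb E\Big\langle A\sum_jh_j+A^\top h_i,\ g_i\Big\rangle.$$
The function $\psi$ is convex and $C$-Lipschitz on $\mathcal H$. By (1), the bilinear form $\mathcal M$ satisfies
$$\mathcal M(h,h)\ge\mu\|h\|^2,\qquad|\mathcal M(h,g)|\le\Gamma\|h\|\|g\|.$$
Expanding the quadratic costs gives
$$\sum_i[\ell_i(g_i,h_{-i})-\ell_i(h)]=\psi(g)-\psi(h)+\mathcal M(h,g-h)+\sum_i\mathbb E\langle g_i-h_i,A(g_i-h_i)\rangle.\tag{10}$$

We use the Lions–Stampacchia theorem in the following form (Glowinski, 1984, Chapter I). If $\mathsf a$ is a continuous coercive bilinear form on a Hilbert space and $\Psi$ is proper, convex and lower semicontinuous, then exactly one $u$ satisfies $\mathsf a(u,g-u)+\Psi(g)-\Psi(u)\ge0$ for all $g$.

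Thus there is a unique $h^*\in\mathcal H$, up to null sets, with
$$\mathcal E(g):=\psi(g)-\psi(h^*)+\mathcal M(h^*,g-h^*)\ge0\qquad\text{for all }g\in\mathcal H.$$
By (10), $h^*$ is a BNE. Conversely, convexity of $\psi$ and (10) for small deviations show that every BNE satisfies this inequality. Define the potential
$$V(h)=\mathcal E(h)+c\|h-h^*\|^2.$$

**Lemma 4.** *For $h\in\mathcal H$, $\ \mathrm{Gap}(h)\le\mathcal E(h)+\frac{\Gamma^2}{4\mu}\|h-h^*\|^2\le CV(h)$.*

*Proof.* By (10), for any $g\in\mathcal H$,
$$\sum_i[\ell_i(h)-\ell_i(g_i,h_{-i})]\le\mathcal E(h)-\mathcal E(g)+\mathcal M(h-h^*,h-g)-\mu\|h-g\|^2.$$
Drop $-\mathcal E(g)$ and maximize over $\|h-g\|$. Then take $g$ to differ from $h$ in one coordinate. ∎

### A.4 Proof of Theorem 1 and Corollary 1

Fix an epoch, and let $z,w_t,h_t$ now denote profiles.

*Step 1: the exact proximal point.* By the Lions–Stampacchia theorem, there is $u\in\mathcal H$, determined by $z$, such that
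$$\mathcal E_u(g):=\psi(g)-\psi(u)+\mathcal M(u,g-u)+c\langle u-z,g-u\rangle\ge0\qquad\text{for all }g\in\mathcal H.$$
The definitions give the identity
$$\mathcal E(g)=\mathcal E(u)+\mathcal E_u(g)-\mathcal M(u-h^*,g-u)-c\langle u-z,g-u\rangle.\tag{11}$$
Let $d=\|z-h^*\|$. Taking $g=h^*$ in (11) yields
$$2\mathcal E(u)+c(1+2\kappa)\|u-h^*\|^2+c\|u-z\|^2\le cd^2.$$
Since $\kappa\le1/8$, it follows that $V(u)\le V(z)/(1+2\kappa)$. It also follows that $\|u-z\|\le d$ and $\|u-h^*\|\le d$.

Taking $g=z$ in (11) gives $\mathcal E_u(z)+c\|u-z\|^2\le\mathcal E(z)+\Gamma d^2$. Therefore
$$\mathcal E_u(z)+\frac{3c}2\|u-z\|^2\le V(z).\tag{12}$$

For general $g$, identity (11) and the triangle inequality give
$$V(g)\le V(u)+\mathcal E_u(g)+c\|g-u\|^2+4cd\|g-u\|.$$
The last term is at most $\frac\kappa2cd^2+\frac{8c}\kappa\|g-u\|^2$. Also $\frac1{1+2\kappa}+\frac\kappa2\le1-\kappa$. Hence
$$V(g)\le(1-\kappa)V(z)+\frac{36}\kappa\Big[\mathcal E_u(g)+\frac c4\|g-u\|^2\Big].\tag{13}$$

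*Step 2: the running average approaches $u$.* Let $t>N$, and let $\mathbb E_t$ condition on the history before step $t$. Every agent plays $h_t$ in the first round of the step. So for any profile $g$ fixed by this history,
$$\mathbb E_t\sum_i\langle\nabla_{t,i},g_i(\theta_{t,i})\rangle=\Xi_t(g)+\mathcal M(h_t,g),\tag{14}$$
where
$$\Xi_t(g)=\mathbb E_t\sum_i\big\langle p_0\mathbf 1+A\mathbf s-\nabla f_i(h_{t,i}(\theta_{t,i})),\ g_i(\theta_{t,i})\big\rangle.$$
Concavity of the values gives $\Xi_t(h_t-g)\ge\psi(h_t)-\psi(g)$ for $g\in\mathcal H$.

Now $w_t-u=(h_t-u)+(t-1)(h_t-h_{t-1})$, so
$$t\mathcal E_u(h_t)-(t-1)\mathcal E_u(h_{t-1})\le\Xi_t(w_t-u)+\mathcal M(u,w_t-u)+c\langle u-z,w_t-u\rangle.$$
The right side equals
$$\Big[\Xi_t(w_t-u)+\mathcal M(h_t,w_t-u)+\frac c2\|w_t-z\|^2-\frac c2\|u-z\|^2\Big]-\frac c2\|w_t-u\|^2-\mathcal M(h_t-u,w_t-u).$$
By (14), the bracket is the conditional mean of the step-$t$ terms of the agents' regrets in Lemma 3.

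Fix $\tau\in[N,JN]$ and let $\Sigma=\sum_{t\le\tau}\|w_t-u\|^2$. Hardy's inequality states that $\sum_{t\le\tau}(\frac1t\sum_{s\le t}x_s)^2\le4\sum_{t\le\tau}x_t^2$ for nonnegative numbers $x_t$. It gives $\sum_{t\le\tau}\|h_t-u\|^2\le4\Sigma$. By Cauchy–Schwarz,
$$\sum_{t\le\tau}|\mathcal M(h_t-u,w_t-u)|\le2\Gamma\Sigma=\frac c4\Sigma.$$
Sum the one-step inequality over $N<t\le\tau$, recalling that $w_t=h_t=z$ for $t\le N$. Lemma 3 and (12) give
$$\mathbb E\Big[\tau\mathcal E_u(h_\tau)+\frac c4\Sigma\Big]\le N\,\mathbb E\Big[\mathcal E_u(z)+\frac{3c}2\|u-z\|^2\Big]+CLN\varepsilon(N)\le N\,\mathbb EV(z)+CLN\varepsilon(N).$$
By convexity, $\Sigma\ge\tau\|h_\tau-u\|^2$. Substituting into (13),
$$\mathbb EV(h_\tau)\le\Big(1-\kappa+\frac{36N}{\kappa\tau}\Big)\mathbb EV(z)+CL\varepsilon(N).\tag{15}$$

*Step 3: combining epochs.* Let $N_q$ be the value of $N$ in epoch $q$, and let $V_q$ be the mean potential of its anchor. Taking $\tau=JN$ in (15) gives
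$$V_{q+1}\le(1-\kappa/2)V_q+CL\varepsilon(N_q).$$

Both $\rho$ and $\chi$ are nonincreasing, while $x\rho(x)$ and $x\chi(x)$ are nondecreasing. By the definition of a probing schedule, $\varepsilon$ has the same two properties. Thus $\varepsilon(N_j)\le2(1+\kappa/4)^{q-j}\varepsilon(N_q)$ for $j\le q$. Moreover, $V_0\le C\le C\varepsilon(1)$ and $(1-\kappa/2)(1+\kappa/4)\le1-\kappa/4$. Summing a geometric series gives $V_q\le CL\varepsilon(N_q)$.

By (15), the same bound holds for every profile held in epoch $q$, with a larger $C$. A round $r$ in that epoch satisfies $r\le2J\sum_{j\le q}N_j\le CN_q$, so $\varepsilon(N_q)\le C\varepsilon(r)$. Lemma 4 now proves Theorem 1. ∎

For Corollary 1, take $\Delta=2\bar a$. Then $\rho(x)+\chi(x)\le C(k/x)^{1/(m+2)}$ for $x\ge k$, which proves the first claim. For the second, the stated schedule gives $\varepsilon(r)\le C(k/r)^{1/(m+3)}$. Some agent probes in round $r$ with probability at most $n\gamma(N_q)\le C\gamma(r)$, and on that event the gap is at most $C$. ∎

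### A.5 Proof of Theorem 2

*Step 1: regret.* Fix an agent and $(u,W^u)\in\mathcal W$. First-order optimality of the update and completion of a square give
$$\langle\tilde\nabla_r,(W_r-W^u)\phi_r\rangle\le\frac\mu2\big(\|W_r-W^u\|_{S_r}^2-\|W_{r+1}-W^u\|_{S_r}^2\big)+\frac{|\tilde\nabla_r|^2}{2\mu}\phi_r^\top S_r^{-1}\phi_r.$$
Using $S_r=S_{r-1}+\phi_r\phi_r^\top$ and (4), we get
$$\langle\nabla_r,(w_r-u)(\theta_r)\rangle-\frac\mu2|(w_r-u)(\theta_r)|^2\le\frac\mu2\big(\|W_r-W^u\|_{S_{r-1}}^2-\|W_{r+1}-W^u\|_{S_r}^2\big)+\xi_r.\tag{16}$$
Here $\xi_r=C(\phi_r^\top S_r^{-1}\phi_r+L\rho(R)+|\nabla_r-\tilde\nabla_r|)$ does not depend on $u$. By (5), $\mathbb E\xi_r\le C\epsilon\sqrt{R/r}$.

By (1), the left side of (16) is at least the realized regret against $u$ in round $r$. Summing, and using $\lambda\|W^u\|_F^2\le CR\epsilon$, proves the regret bound.

*Step 2: distance to equilibrium.* Now let all agents run the algorithm. We may assume $L\rho(R)\le1$, since the gap is always at most $C$. If the profile $u$ is determined before round $r$, then as in (14), the left sides of (16) have total conditional mean at least
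$$\mathcal E(w_r)-\mathcal E(u)+\mathcal M(w_r-h^*,w_r-u)-\frac\mu2\|w_r-u\|^2.\tag{17}$$
For $u=h^*$, this is at least $\mathcal E(w_r)\ge0$. Sum (16) over agents and over an initial segment of rounds, and use (4). For every agent $i$ and every $r\le R$, with $g=w_{r,i}-h_i^*$, we obtain
$$\sum_{s\le R}\mathbb E\,\mathcal E(w_s)\le CR\epsilon,\qquad\mathbb E\sum_{s<r}|g(\theta_s)|^2\le CR\epsilon.\tag{18}$$

To pass to the population norm, take $r>R/2$ and $\eta=(L^2R)^{-1/(m+2)}$. Partition $\Theta_i$ into at most $(2/\eta)^m$ cells of diameter at most $\eta$. Let $\hat P$ be the empirical law of the first $r-1$ types. For each cell of positive probability,
$$P(Q)\le2\hat P(Q)+\frac{(P(Q)-\hat P(Q))^2}{P(Q)},$$
and the last term has mean at most $1/(r-1)$. Lipschitz continuity gives
$$\|g\|^2\le2\sum_QP(Q)\inf_Q|g|^2+8TL^2\eta^2.$$
Since $|g|\le2B$ and $\eta^{-m}/R=L^2\eta^2$, these bounds and (18) give $\mathbb E\|g\|^2\le C\epsilon+CL^2\eta^2$.

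Finally, $L^2\eta^2=L^{2m/(m+2)}R^{-2/(m+2)}\le L\rho(R)$. This is immediate for $m\le2$, and follows from $LR^{-1/m}\le1$ for $m\ge3$. Hence
$$\mathbb E\|w_r-h^*\|^2\le C\epsilon\qquad\text{for }R/2<r\le R.\tag{19}$$

*Step 3: the last iterate.* For $s>R/2$, sum (16) over agents and over rounds $s,\dots,R$, with comparator $(w_s,W_s)$. By (17) and (19),
$$\sum_{r=s}^R\mathbb E[\mathcal E(w_r)-\mathcal E(w_s)]\le C(R-s+1)\epsilon.$$
Let $b_j$ be the average of $\mathbb E\,\mathcal E(w_r)$ over the last $j$ rounds. For $j<R/2$, the choice $s=R-j$ gives
$$jb_j=(j+1)b_{j+1}-\mathbb E\,\mathcal E(w_{R-j})\le jb_{j+1}+C\epsilon.$$
So $b_1\le b_{\lceil R/2\rceil}+C\epsilon\log R$, and $b_{\lceil R/2\rceil}\le C\epsilon$ by (18). Lemma 4 and (19) complete the proof. ∎

## B Proofs and Details for Section 4

It suffices to treat $n=T=1$. Additional agents can be restricted to the zero trajectory, and all trade can be confined to the final period. We bound the gap by $\rho$ and by $\chi$ on separate families of games. Theorem 3 follows by taking the larger bound.

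### B.1 Two Families with Hidden Signs

Take $\delta,q\in(0,1]$ and $b\in[\delta/4,1/4]$, and set $\eta=\delta/16$. The feasible set is $G=[1-\eta,1+\eta]$. The space $\mathcal H$ consists of all $1$-Lipschitz maps into $G$, or all maps into $G$ if $m=0$.

List types $\vartheta_0,\dots,\vartheta_K$. For $m=0$, these are the $k$ types. For $m\ge1$, they form the grid in $[0,1]^m$ of spacing $1/\lceil1/\delta\rceil\ge2\eta$. In both cases $K\ge k\delta^{-m}/2$, and every assignment of values in $G$ to these types extends to a member of $\mathcal H$.

Give $\vartheta_0$ probability $1-q$ and every other listed type probability $q/K$. Let $\sigma_0=0$ and $\sigma_1,\dots,\sigma_K\in\{\pm1\}$. Set
$$p_0=2,\qquad f(h)=3h,\qquad\beta=\hat\alpha=\hat\beta=\tfrac12.$$
Subtracting the constant $3$ from $f$ makes it satisfy Assumption 1 and affects neither feedback nor gaps. Let $Z$ be independent noise with density $\varphi(x)=\cos^2(\pi x/2)$ on $[-1,1]$. Write the trade as $h=1+y$. At type $\vartheta_j$, the two families are:

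| Family | $\alpha$ | $\mathbf s$ | Price | Mean estimation error |
|---|---|---|---|---|
| I | $1/2$ | $-1+b\sigma_j+Z$ | $2+y+b\sigma_j+Z$ | $0$ |
| II | $1/2+b\sigma_j$ | $-1+Z/(1+b\sigma_j)$ | $2+y+b\sigma_jy+Z$ | $qb$ |

Flipping $\sigma_j$ shifts the price at $\vartheta_j$ by at most $\omega$, where $\omega=2b$ in family I and $\omega=2b\eta$ in family II.

**Lemma 5.** *In either family, if $Rq\omega^2/K\le1/2$, then for every algorithm some choice of signs has $\mathbb E\,\mathrm{Gap}(\hat h)\ge qb\eta/72$.*

*Proof.* Up to an additive constant, the expected cost at $\vartheta_j$ is $ay^2+b\sigma_jy$, where $a=\alpha+\beta\le5/4$. For $j\ge1$, its value at $y=-\sigma_j\eta$ is at most $-b\eta/2$, because $\eta\le b/4$. Its value is nonnegative whenever $\sigma_jy\ge0$. The space $\mathcal H$ contains a strategy that is optimal at every listed type, so
$$\mathrm{Gap}(\hat h)\ge\frac{qb\eta}{2K}\sum_{j=1}^K\mathbb I\{\sigma_j(\hat h(\vartheta_j)-1)\ge0\}.$$

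Only types and prices carry information about the signs. Since $\int((\sqrt\varphi)')^2=\pi^2/4$, two translates of $\varphi$ at distance at most $\omega$ have Hellinger affinity at least $1-\pi^2\omega^2/8$.

Compare two sign vectors that differ only at $j$. Given any history and the algorithm's random seed, the laws of the next type and price have affinity at least $1-\pi^2q\omega^2/(8K)$. Integrating from the last round backward, the laws $\mathbb P,\mathbb P'$ of the full transcripts have affinity at least $1-\pi^2/16>1/3$. By Cauchy–Schwarz, $\int\min(d\mathbb P,d\mathbb P')\ge\frac12(1/3)^2$.

Under uniformly random signs, each indicator above therefore has mean at least $1/36$. This proves the lemma. ∎

**The term $\rho$.** Use family I with $q=1$. The condition of Lemma 5 holds whenever $16Rb^2\delta^m\le k$.

- For $m\le1$, take $\delta=(k/R)^{1/(m+2)}$ and $b=\delta/4$. The gap is $\Omega(\delta^2)=\Omega(\rho(R))$.
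- For $m\ge3$, take $\delta=R^{-1/m}$ and $b=1/4$. The gap is $\Omega(\delta)=\Omega(\rho(R))$.

The case $m=2$ is treated in Section B.2.

**The term $\chi$.** Assume $\Delta>0$. Use family II with
$$\delta=\delta(R),\qquad b=\tfrac14\max\{\Delta,\delta\},\qquad q=\Delta/(4b).$$
The mean estimation error is $qb=\Delta/4$. By (3),
$$\frac{Rq\omega^2}K\le\frac{R\Delta\max\{\Delta,\delta\}\,\delta^{m+2}}{512k}\le\frac1{512}.$$
Lemma 5 gives a gap of $\Omega(\Delta\delta)=\Omega(\chi(R))$.

The estimates in this family are constants. Taking $\Delta=1$ therefore gives the bound $\Omega((k/R)^{1/(m+2)})$ for algorithms without estimates.

### B.2 Dimension Two

In this section all constants are absolute. The theorem of Ajtai, Komlós and Tusnády (1984), in the form proved by Bobkov and Ledoux (2021), states the following. For $M\ge2$ and independent uniform points $X_1,Y_1,\dots,X_M,Y_M$ in $[0,1]^2$, the cheapest perfect matching of the $X_j$ to the $Y_j$ has expected total length $\Omega(\sqrt{M\log M})$.

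Let $\mathcal G$ be the class of functions on $[0,1]^2$ that are bounded by $1$ and $1$-Lipschitz for $\ell_\infty$. By Kantorovich–Rubinstein duality,
$$\mathbb E\sup_{g\in\mathcal G}\sum_j\big(g(X_j)-g(Y_j)\big)=\Omega(\sqrt{M\log M}).$$
By symmetrization, the left side is at most $2\,\mathbb E\sup_{g\in\mathcal G}\sum_j\sigma_jg(X_j)$, where the $\sigma_j$ are independent uniform signs. Hence there are $M$ distinct points $x_j$ with
$$\mathbb E_\sigma\sup_{g\in\mathcal G}\sum_j\sigma_jg(x_j)=\Omega(\sqrt{M\log M}).$$

Set $\eta=1/(3M)$. Place a copy of this configuration, scaled by $\eta$, in each of the $M^2$ squares $l/M+[0,\eta]^2$, for $l\in\{0,\dots,M-1\}^2$. This gives $K=M^3$ types $\vartheta_j$. Let $G=[-\eta,\eta]$, and let $\mathcal H$ consist of all $1$-Lipschitz maps from $[0,1]^2$ into $G$.

Distinct squares are at distance at least $2\eta$. So any choice of rescaled members of $\mathcal G$, one per square, extends to a member of $\mathcal H$. For some $c_1>0$, it follows that
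$$\mathbb E_\sigma\sup_{h\in\mathcal H}\frac1K\sum_j\sigma_jh(\vartheta_j)\ge c_1\sqrt{\frac{\log M}K}.\tag{20}$$

Make the $K$ types equally likely. Set $\alpha=\beta=1/2$ with exact estimates, $p_0=2$, $f(h)=2h$, and $\mathbf s=-\sigma_j$ at $\vartheta_j$. The cost at $\vartheta_j$ is then $h^2-\sigma_jh$.

Draw the signs uniformly, and let $I$ index the types observed during learning. This set has at most $R$ elements and is independent of the signs. Given the transcript, the signs outside $I$ remain uniform. Since $0\in\mathcal H$, Lemma 1 with $N=R$ applies to $\hat h$ and gives
$$\mathbb E\sum_j\sigma_j\hat h(\vartheta_j)=\mathbb E\sum_{j\in I}\sigma_j\hat h(\vartheta_j)\le C_0\,\mathbb E\Big|\sum_{j\in I}\sigma_j\phi(\vartheta_j)\Big|+C_0R\rho(R)\le C_1R\rho(R).$$
Combining this with (20),
$$\mathbb E\,\mathrm{Gap}(\hat h)\ge c_1\sqrt{\frac{\log M}K}-\frac1{9M^2}-\frac{C_1\sqrt{R(1+\log R)}}K.$$

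Choose $M=\lceil(C_2R)^{1/3}\rceil$ with $C_2\ge8$. Then $C_2R\le K\le8C_2R$ and $\log M\ge(1+\log R)/3$. Relative to the first term, the second is $O(M^{-1/2})$ and the third is $O(C_2^{-1/2})$. For a large enough absolute constant $C_2$, the average gap is $\Omega(\rho(R))$, and so some choice of signs has at least this gap. This completes the proof of Theorem 3. ∎
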